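# The stochastic Riccati equation of quadratic hedging with matrix data and an indefinite quadratic term

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim solved the scalar stochastic Riccati equation of quadratic hedging for bounded coefficients, a bounded and uniformly positive terminal value, and a quadratic term $\Lambda'H\Lambda/P$ with $0\le H\le I$. We extend this theorem to $n\times n$ matrices that need not be symmetric, and to bounded symmetric $H$ of any sign. The coefficients remain bounded and may be non-Markovian.

Suppose that the discounted terminal value lies in the operator-norm ball with centre $cI$ and radius $c\rho$, where $\rho<1$ and $\rho\|I-2H\|_\infty<1$. Then exactly one solution has its discounted values in that ball. For every $n\ge2$, this becomes false if the second bound is raised above $1$. When $0\le H\le I$, every bounded terminal value with uniformly positive symmetric part is covered.

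We also find explicit exponents for the integrability of the closed-loop flow and for Lipschitz dependence on the terminal value. For $0\le H\le I$ they are optimal up to the endpoint, even when $n=1$. This gives the critical moment of the variance-optimal martingale density in Lim's market.

**Key words**– stochastic Riccati equation; quadratic hedging; incomplete markets; backward stochastic differential equations; martingale transforms; variance-optimal martingale measure.

## 1 Introduction

Quadratic hedging with random parameters leads to a singular backward stochastic differential equation (BSDE), the *stochastic Riccati equation* (SRE). We study it in the form

$$
\begin{cases}
dP=-\Big\{A'P+PA+\displaystyle\sum_{j=1}^N B_j\Lambda_j-\sum_{j,k=1}^N H_{jk}\Lambda_jP^{-1}\Lambda_k\Big\}dt+\displaystyle\sum_{j=1}^N\Lambda_j\,dW_j,\\
P(T)=\gamma,
\end{cases}\tag{1}
$$

where $P$ and the $\Lambda_j$ are $n\times n$ matrices. The main theorem of Lim (2004) is Theorem 5.1 in the 2001 preprint, whose numbering we follow. It gives existence and uniqueness for $n=1$, bounded data, $\gamma\ge\delta>0$ and $0\le H\le I$. Kohlmann and Tang (2002) obtained related results independently.

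Two cases of (1) are now well understood. For $n=1$, taking logarithms and applying Kobylanski (2000) handles every bounded $H$. For symmetric matrices, the Riccati equation of linear-quadratic (LQ) control was solved by Tang (2003); see Kohlmann and Tang (2003) for singular costs, and Du (2015) and Sun, Xiong and Yong (2021) for indefinite costs. This covers (1) when $\gamma$ is symmetric and uniformly positive and $H$ is an orthogonal projection. We claim no novelty for solvability with symmetric $\gamma$ and $0\le H\le I$.

Beyond these cases, (1) is a fully coupled quadratic system to which the LQ theorems do not apply. Results on such systems use, for example, small data (Tevzadze (2008)), convex geometry (Kendall (1990), Darling (1995)), or triangular and related structures (Jackson and Žitković (2022), Jackson (2022)). To our knowledge, none of them gives the following results. Here $A,B,H$ are bounded, and $\Gamma$ is $\gamma$ discounted by $A$, as in (2).

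1. **Solvability (Theorem 4.1).** If $\|\Gamma-cI\|\le c\rho$ and $\rho\max\{1,\|I-2H\|_\infty\}<1$, then exactly one solution obeys the same bound after discounting. This contains Lim's theorem. For $0\le H\le I$ it needs neither symmetry nor smallness: it suffices that $\gamma$ is bounded and $\gamma+\gamma'\ge\delta I$.
2. **Necessity (Theorem 5.1).** If $H$ is a constant $h$ and $\rho|1-2h|>1$, unique solvability in the ball fails for every $n\ge2$. For large $n$, even a constant terminal value can have two symmetric solutions in the ball.
3. **Integrability and stability (Theorems 6.1 and 6.2).** We give explicit exponents, which for $0\le H\le I$ are optimal up to the endpoint.

The third result is new already for Lim's scalar equation. In his market, let $\ell$ be the essential oscillation of $\int_0^T(|\theta|^2-2r)\,dt$. The variance-optimal martingale density lies in $L^q$ for $q<2/(1-e^{-\ell/2})$, and can fail to do so for any $q$ above this value (Theorem 7.1). The usual BMO and reverse Hölder arguments give such estimates without identifying the exponent; see Delbaen et al. (1997) and Ankirchner, Imkeller and dos Reis (2007).

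Several of our tools are borrowed. Solving a Riccati equation as $P=YX^{-1}$, by proving that a linear flow $X$ stays invertible, is the method of Tang (2003). Expansion around $cI$ is standard in the theory of composites (Golden and Papanicolaou (1983)). Our dilation of $H$ is an oblique version of that of Halmos (1950). The critical exponent is the martingale counterpart of the one found by Astala (1994) and Leonetti and Nesi (1997) in the plane, and our extremal example follows the laminates of Faraco (2003). Nonconstant solutions with a constant terminal value are known for other systems; see Jackson and Žitković (2022).

Section 2 states the assumptions. Section 3 relates (1) to a linear system, and Section 4 proves the main theorem. Section 5 contains the counterexamples. Section 6 treats integrability and stability, and Section 7 applies the results to hedging. Section 8 concludes. Three computations with $2\times2$ matrices are placed in the Appendix.

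## 2 Problem formulation

### Notation

Let $W=(W_1,\dots,W_N)$ be a Brownian motion on $(\Omega,\mathcal F,\mathbb P)$ with augmented natural filtration $\{\mathcal F_t\}_{0\le t\le T}$. All processes are progressively measurable and all matrices are real. A prime denotes transposition, $\|\cdot\|$ the operator norm, and $|\cdot|$ the Euclidean norm of a vector, a matrix or a tuple of these. The constant $C$ may change from line to line.

For $c>0$ and $0<\rho<1$, put

$$
D(c,\rho):=\{M\in\mathbb R^{n\times n}:\|M-cI\|\le c\rho\},\qquad c_\pm:=c(1\pm\rho).
$$

A symmetric $M$ lies in $D(c,\rho)$ exactly when $c_-I\le M\le c_+I$. Every $M\in D(c,\rho)$ satisfies $M+M'\ge2c_-I$ and $\|M^{-1}\|\le1/c_-$. Conversely, if $\|M\|\le C$ and $M+M'\ge\delta I$, then $\|M-cI\|^2\le c^2-c\delta+C^2$. All such $M$ therefore lie in a single ball $D(c,\rho)$ with $c$ large.

### Assumptions

**Assumption (A1):** The processes $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^N$ and $H=H'\in\mathbb R^{N\times N}$ are bounded. The matrix $\gamma$ is bounded and $\mathcal F_T$-measurable.

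Let $d\Phi=A\Phi\,dt$ with $\Phi(0)=I$. Both $\Phi$ and $\Phi^{-1}$ are bounded. Define

$$
\Gamma:=\Phi(T)'\gamma\,\Phi(T),\qquad \kappa:=\max\{1,\operatorname{ess\,sup}\|I-2H\|\}.\tag{2}
$$

**Assumption (A2):** $\Gamma\in D(c,\rho)$ a.s., for constants $c,\rho>0$ with $\kappa\rho<1$.

A *solution* of (1) is a pair $(P,\Lambda)$ satisfying the equation, with $P$ continuous and invertible and $\int_0^T|\Lambda|^2dt<\infty$ a.s. It is *regular* if $\Phi'P\Phi$ stays in some ball $D(c_1,\rho_1)$ with $\kappa\rho_1<1$.

We have $\kappa=1$ exactly when $0\le H\le I$. In that case (A2) says only that $\gamma+\gamma'$ is uniformly positive. Regularity then says only that $P$ is bounded and $P+P'$ is uniformly positive. For $n=1$ these are Lim's conditions.

### Market model

Let $N=m+d$. There are $m$ stocks, driven by $W_1,\dots,W_m$, with bounded, uniformly nondegenerate volatility $\sigma$. The interest rate $r$ and the market price of risk $\theta\in\mathbb R^m$ are bounded. A portfolio $\pi$ has exposure $v=\sigma'\pi$ and generates the wealth

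$$
dx=rx\,dt+\sum_{j\le m}v_j\,(\theta_j\,dt+dW_j).\tag{3}
$$

It is *admissible* if $E\int_0^T|v|^2dt<\infty$. The SRE of this market is (1) with

$$
A=\big(r-\tfrac12|\theta|^2\big)I,\qquad B=(-2\theta,0),\qquad H=\operatorname{diag}(I_m,0).\tag{4}
$$

For $n=1$ and $\gamma=1$, this is Lim's equation (9).

## 3 Linearization and completion of squares

We assume (A1) and (A2) throughout this section.

### Removing the linear terms

Define

$$
\frac{d\mathbb Q}{d\mathbb P}=\exp\Big\{\int_0^TB'dW-\frac12\int_0^T|B|^2dt\Big\},\qquad \hat W=W-\int_0^\cdot B\,dt.
$$

By Itô's formula, a pair solves (1) if and only if its image under $M\mapsto\Phi'M\Phi$ solves

$$
dP=\sum_{j,k\le N}H_{jk}\Lambda_jP^{-1}\Lambda_k\,dt+\sum_{j\le N}\Lambda_j\,d\hat W_j,\qquad P(T)=\Gamma.\tag{5}
$$

We work with (5) in the proofs of Sections 3, 4 and 6.

### Auxiliary noise

Enlarge the space by an independent $N$-dimensional Brownian motion $W^\circ$, and let $\{\mathcal G_t\}$ be the augmented filtration of $(W,W^\circ)$. Under $\mathbb Q$, the process $U=(\hat W,W^\circ)$ is a $2N$-dimensional Brownian motion. It has the martingale representation property in $\{\mathcal G_t\}$, since Girsanov transformations preserve this property. Write $E_t=E^{\mathbb Q}[\,\cdot\mid\mathcal G_t]$.

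By functional calculus, set

$$
G=|H(I-H)|^{1/2},\qquad S=\operatorname{sign}\big(H(I-H)\big),\qquad
\Pi=\begin{pmatrix}H&G\\SG&I-H\end{pmatrix},
$$

where the bars here denote the matrix absolute value. Then

$$
\Pi^2=\Pi,\qquad\|\Pi\|\le\kappa,\qquad\|2\Pi-I\|\le\lambda:=\kappa+\sqrt{\kappa^2-1}.\tag{6}
$$

To see this, diagonalize $H$. Each eigenvalue $h$ gives a $2\times2$ block of $\Pi$ with trace $1$ and determinant $0$. The block is therefore a projection of rank one. Its operator norm equals its Euclidean norm, which is $|h|+|1-h|=\max\{1,|1-2h|\}$. The corresponding block of $2\Pi-I$ is orthogonal if $h\in[0,1]$. Otherwise its singular values are $|2h-1|\pm2\sqrt{h(h-1)}$.

The matrix $\Pi$ acts on $2N$-tuples of vectors or matrices by $(\Pi\eta)_j=\sum_k\Pi_{jk}\eta_k$. This action commutes with left and right multiplication by a matrix. Below we use only (6), the $\{\mathcal F_t\}$-adaptedness of $\Pi$, and the fact that its upper left block is $H$. The transpose $\Pi'$ has the same properties.

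### The linear system

For $t\in[0,T]$ and $x\in L^2(\mathcal G_t,\mathbb Q;\mathbb R^n)$, we seek square-integrable $\mathbb Q$-martingales $X,Y$ on $[t,T]$ with

$$
\begin{cases}
dX=\sum_{j\le 2N}\xi_j\,dU_j,& \Pi\xi=\xi,\qquad X(t)=x,\\
dY=\sum_{j\le 2N}\zeta_j\,dU_j,& \Pi\zeta=0,\qquad Y(T)=\Gamma X(T).
\end{cases}\tag{7}
$$

Matrix solutions are defined column by column.

**Proposition 3.1** *The system (7) has a unique solution, and*

$$
|x-Y(t)/c|\le\rho|x|,\qquad E_t|X(T)|^2\le\frac{|x|^2}{1-\kappa^2\rho^2}.\tag{8}
$$

**Proof:** Put $M=X-Y/c$ and $\eta=\xi-\zeta/c$. Since $\Pi^2=\Pi$, the two constraints in (7) are together equivalent to $\xi=\Pi\eta$. The terminal condition becomes $M(T)=(I-\Gamma/c)X(T)$.

Let $\mathcal T$ map a square-integrable variable $F=E_tF+\int_t^T\eta\,dU$ to $\int_t^T\Pi\eta\,dU$. Its norm on $L^2(\mathbb Q)$ is at most $\kappa$. Solving (7) is equivalent to solving

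$$
X(T)=x+\mathcal T\big[(I-\Gamma/c)X(T)\big].\tag{9}
$$

The right side is a contraction because $\kappa\rho<1$. Moreover,

$$
|M(t)|^2+E_t\!\int_t^T\!|\eta|^2ds\le\rho^2E_t|X(T)|^2\le\rho^2|x|^2+\kappa^2\rho^2E_t\!\int_t^T\!|\eta|^2ds.
$$

Both bounds in (8) follow. ■

**Proposition 3.2** *Let $(P,\Lambda)$ solve (5) with values in $D(c_1,\rho_1)$, where $\kappa\rho_1<1$. Put $\Lambda_j=0$ for $j>N$, and define the closed-loop flow on $[t,T]$ by*

$$
dX^t=\sum_{j\le2N}K_jX^t\,dU_j,\qquad X^t(t)=I,\qquad K_j:=-P^{-1}(\Pi\Lambda)_j.\tag{10}
$$

*Then $(X^t,PX^t)$ is the matrix solution of (7) with $x=I$.*

**Proof:** The linear equation (10) has a unique solution $X$, because $\int_0^T|K|^2ds<\infty$ a.s. Let $Y=PX$. The drift of $P$ equals $-\sum_j\Lambda_jK_j$, so $Y$ is a local martingale. Its integrand is $\zeta=(\Lambda-\Pi\Lambda)X$. Hence $\Pi\zeta=0$, and clearly $\Pi\xi=\xi$ for $\xi=KX$.

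It remains to prove square integrability. Let $M=X-Y/c_1$, with integrand $\eta$. Then $\xi=\Pi\eta$ and $|M|\le\rho_1|X|$. For a localizing stopping time $\tau\ge t$,

$$
E^{\mathbb Q}\!\int_t^\tau|\eta|^2ds\le E^{\mathbb Q}|M(\tau)|^2\le\rho_1^2\Big(n+\kappa^2E^{\mathbb Q}\!\int_t^\tau|\eta|^2ds\Big).
$$

Since $\kappa\rho_1<1$, the left side is bounded uniformly in $\tau$. Thus $\eta$, $\xi$ and $\zeta$ are square integrable. ■

Next we pass from the linear system to the Riccati equation.

**Proposition 3.3** *Let $(X,Y)$ solve (7) with $t=0$ and $x=I$. Let $\tau_0$ be the first zero of $\det X$, with $\tau_0=\infty$ if there is none. Before $\tau_0$, the process $P:=YX^{-1}$ takes values in $D(c,\rho)$ and satisfies*

$$
dP=\sum_{j,k\le2N}\Pi_{jk}\Lambda_jP^{-1}\Lambda_k\,dt+\sum_{j\le2N}\Lambda_j\,dU_j\tag{11}
$$

*for some $\Lambda$. Also $\xi_j=K_jX$, with $K$ as in (10). There is a constant $C$ such that, for every stopping time $\tau\le T$,*

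$$
E_\tau\int_{\tau\wedge\tau_0}^{T\wedge\tau_0}\big(|\Lambda|^2+|K|^2\big)dt\le C.\tag{12}
$$

**Proof:** For $v\in\mathbb R^n$, the restriction of $(Xv,Yv)$ to $[t,T]$ solves (7). By (8) and continuity, almost surely

$$
|X(t)v-Y(t)v/c|\le\rho|X(t)v|\quad\text{for all }t\text{ and }v.
$$

So $P\in D(c,\rho)$ before $\tau_0$.

Write $dP=F\,dt+\sum_j\Lambda_j\,dU_j$. Itô's formula for $Y=PX$ gives

$$
\zeta_j=\Lambda_jX+P\xi_j,\qquad FX+\sum_j\Lambda_j\xi_j=0.
$$

Applying $\Pi$ to the first identity yields $\xi_j=K_jX$. The second then yields (11).

For (12), let $M$ and $\eta$ be as in Proposition 3.1, and put $\Delta=I-P/c$ and $L_j=\eta_jX^{-1}$. Then $K=\Pi L$ and $\Lambda_j=c(\Delta K_j-L_j)$, so it suffices to estimate $L$. Choose $\vartheta$ with $\rho^2<\vartheta<\kappa^{-2}$, and set

$$
V:=\vartheta I-\Delta'\Delta,\qquad (\vartheta-\rho^2)I\le V\le\vartheta I.
$$

The process $X'VX=\vartheta X'X-M'M$ has drift $-X'RX$, where

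$$
R:=\sum_j\big(L_j'L_j-\vartheta K_j'K_j\big)\ge(1-\vartheta\kappa^2)\sum_jL_j'L_j.
$$

Let $\Theta_j=\Theta_j'$ be the martingale integrands of $V$. Expanding $d(X'VX)$ shows that $V$ has drift

$$
-R-\sum_j\big(K_j'VK_j+K_j'\Theta_j+\Theta_jK_j\big).
$$

Apply Itô's formula to $V^{-1}$ and complete the square. Its drift is

$$
V^{-1}\Big\{R+\sum_j(VK_j+\Theta_j)'V^{-1}(VK_j+\Theta_j)\Big\}V^{-1}.
$$

Thus $\operatorname{tr}V^{-1}$ is bounded and has drift at least $\vartheta^{-2}(1-\vartheta\kappa^2)|L|^2$. Localization and monotone convergence give (12). ■

## 4 Existence of solutions

**Theorem 4.1** *Suppose that (A1) and (A2) hold. Then (1) has exactly one regular solution $(P,\Lambda)$. It satisfies $\Phi'P\Phi\in D(c,\rho)$ on $[0,T]$, and*

$$
\sup_\tau\Big\|E\Big[\int_\tau^T|\Lambda|^2dt\,\Big|\,\mathcal F_\tau\Big]\Big\|_\infty<\infty,\tag{13}
$$

*where $\tau$ ranges over stopping times. If $\gamma$ is symmetric, so is $P$.*

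For example, let $\Gamma$ be symmetric with $c_-I\le\Gamma\le c_+I$, and let $-aI\le H\le(1+a)I$ with $a>0$. The theorem applies whenever $c_+/c_-<1+1/a$.

### Solvability

The candidate solution is the process $P$ of Proposition 3.3. Two steps remain: we show that it is defined up to time $T$, and that it does not depend on the auxiliary noise.

**Proposition 4.1** *In Proposition 3.3, $\tau_0=\infty$ a.s.*

**Proof:** Before $\tau_0$,

$$
d\log|\det X|=\sum_j\operatorname{tr}K_j\,dU_j-\tfrac12\sum_j\operatorname{tr}(K_j^2)\,dt.
$$

By (12), $\log|\det X|$ has a finite limit as $t\uparrow T\wedge\tau_0$. Since $X$ is continuous, $\det X(T\wedge\tau_0)\ne0$. ■

**Proposition 4.2** *The pair $(P,\Lambda)$ of Proposition 3.3 has an $\{\mathcal F_t\}$-adapted version, and $\Lambda_j=0$ for $j>N$.*

**Proof:** Fix $t$. For $s\ge t$, let $\mathcal G^t_s$ be generated by $\mathcal F_s$ and the increments of $W^\circ$ on $[t,s]$. The increments of $U$ have the representation property in this filtration, starting from $\mathcal G^t_t=\mathcal F_t$. The process $\Pi$ is adapted to it, and $\Gamma$ is $\mathcal G_T^t$-measurable.

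The proof of Proposition 3.1 therefore gives a $\{\mathcal G^t_s\}$-adapted matrix solution $(\bar X,\bar Y)$ with $\bar X(t)=I$. It is also a solution in $\{\mathcal G_s\}$. By (8), the pair $(\bar XX(t),\bar YX(t))$ is square integrable, so it solves (7) with initial value $X(t)$. Uniqueness gives $Y(t)=\bar Y(t)X(t)$. Hence $P(t)=\bar Y(t)$ is $\mathcal F_t$-measurable.

Now fix $j>N$ and a partition of $[0,t]$. Conditionally on $\mathcal F_T$, the sum

$$
\sum_i\big(P(t_{i+1})-P(t_i)\big)\big(U_j(t_{i+1})-U_j(t_i)\big)
$$

has second moment at most $T\max_i|P(t_{i+1})-P(t_i)|^2$. This tends to zero with the mesh, so $[P,U_j]=0$ and $\Lambda_j=0$. For $j\le N$, the process $\Lambda_j$ is the density of $[P,W_j]$, which is $\{\mathcal F_t\}$-adapted. ■

**Proof of Theorem 4.1:** By Proposition 4.1, $P$ is defined on $[0,T]$ and $P(T)=\Gamma$. By Proposition 4.2, equation (11) reduces to (5). This proves existence with values in $D(c,\rho)$.

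The estimate (12) gives (13) under $\mathbb Q$. A change of measure with bounded Girsanov kernel preserves this BMO bound (Kazamaki (1994), Theorem 3.6), so it also holds under $\mathbb P$.

For any regular solution, Proposition 3.2 identifies $P(t)$ with $Y(t)$, where $(X,Y)$ is the unique solution of (7) started from $I$ at time $t$. Thus $P$ is unique, and $P$ determines $\Lambda$ almost everywhere. Finally, $(P',\Lambda')$ is a regular solution for $\gamma'$, because $H$ is symmetric. This proves the last assertion. ■

## 5 Necessity of the condition

**Theorem 5.1** *Let $N=1$, $A=0$, $B=0$ and $H\equiv h\in\mathbb R$. Let $c>0$ and $0<\rho<1$ satisfy $|1-2h|\rho>1$.*

1. *For $n=2$, there is a symmetric $\gamma\in D(c,\rho)$ for which (1) has no symmetric solution with values in $D(c,\rho)$. For every $n\ge2$, there is a symmetric $\gamma\in D(c,\rho)$ for which (1) does not have exactly one solution with values in $D(c,\rho)$.*
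2. *For all sufficiently large $n$, there is a deterministic multiple $\gamma$ of $I$ for which (1) has two distinct symmetric solutions with values in $D(c,\rho)$.*

Together with Theorem 4.1, this shows the role of Lim's hypothesis for $n\ge2$. The equation with constant $h$ is uniquely solvable in every ball $D(c,\rho)$, for all data in that ball, if and only if $0\le h\le1$.

### Preliminaries

The hypothesis forces $h\notin[0,1]$. The map $P\mapsto c_-c_+P^{-1}$ preserves the symmetric matrices in $D(c,\rho)$, and by Itô's formula it changes $h$ to $1-h$. We may therefore take $h=-a<0$. The equation and the hypothesis become

$$
dP=-a\Lambda P^{-1}\Lambda\,dt+\Lambda\,dW,\qquad \frac{c_+}{c_-}>1+\frac1a.\tag{14}
$$

The equation is invariant under $P\mapsto O'PO$ for a constant invertible $O$. Put $\nu=1+2a$. A positive scalar process solves it exactly when its $\nu$-th power is a local martingale.

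Given an interval $[s_0,s_1]$ and $\varpi\in(0,1)$, a *splitting martingale* is

$$
\mu(t)=\mathbb P\big(W(s_1)-W(s_0)\le z\mid\mathcal F_t\big),
$$

with $z$ chosen so that $\mu(s_0)=\varpi$. It is continuous, takes values in $[0,1]$, and ends in $\{0,1\}$.

### Proof of Theorem 5.1

**Part 1.** Let $\gamma_0=\operatorname{diag}(c_+,c_-)$. Let $\gamma$ be $\gamma_0$ conjugated by a rotation through $\varphi$ or $-\varphi$, each with probability $1/2$, where $\varphi>0$ is small. Suppose that $P$ is a symmetric solution with $c_-I\le P\le c_+I$.

We first show that $P$ is uniformly close to $\gamma_0$. The process $\bar P=\gamma_0^{-1/2}P\gamma_0^{-1/2}$ solves (14). It satisfies $(1-\delta)I\le\bar P(T)\le(1+\delta)I$, where $\delta\to0$ as $\varphi\to0$. For each $v$, the process $v'\bar Pv$ is a bounded supermartingale, so $\bar P\ge(1-\delta)I$.

For an upper bound, let

$$
J(M)=\big(\tfrac12\operatorname{tr}M\big)^\nu(\det M)^{-a}.
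$$

For positive definite $M$ we have $J(M)\ge\frac12\operatorname{tr}M$. By Lemma A.1(1), $J(\bar P)^\nu$ is a bounded submartingale. Hence

$$
\tfrac12\operatorname{tr}\bar P\le(1+\delta)^\nu(1-\delta)^{-2a}.
$$

The two bounds show that $\|P-\gamma_0\|$ is at most a constant that tends to zero with $\varphi$ and does not depend on the solution.

Fix $\varphi$ so small that the eigenvalues $\alpha>\beta$ of $P$ always satisfy $\alpha/\beta>1+1/a$. By Lemma A.1(2), $\alpha^\nu$ is a bounded supermartingale. Since $\alpha\le c_+=\alpha(T)$, it is constant. Its drift therefore vanishes, which by the same lemma means that $\Lambda$ commutes with $P$. The drift of $P$ then commutes with $P$ as well.

The projection onto the top eigenspace is a smooth function of $P$ near $\gamma_0$. It is locally constant along each line $P+sZ$ with $Z$ symmetric and commuting with $P$. By Itô's formula, this projection is constant in time. But it is deterministic at time $0$ and takes two values at time $T$, a contradiction.

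For $n\ge2$, take the terminal value $\gamma\oplus cI_{n-2}$. A unique solution in $D(c,\rho)$ would be invariant under transposition and under conjugation by $I_2\oplus(-I_{n-2})$. It would be symmetric and block diagonal, and its upper block would contradict the case $n=2$.

**Part 2.** We construct a nonconstant solution that ends at a multiple of $I$. Choose $\alpha_0$ with $1+1/a<\alpha_0<c_+/c_-$, and define

$$
\psi(\alpha,\beta)=\frac{a(\alpha-\beta)/\beta-1}{1+a(\alpha-\beta)/\alpha},\qquad\psi_0=\psi(\alpha_0,1)>0.
$$

The construction proceeds in rounds on intervals $[t_i,t_{i+1}]$, where $t_0=0$ and $t_i\uparrow T$. Each round starts from a symmetric matrix with eigenvalues $(\alpha_0,1,\dots,1)$ and has two stages.

*Rotation.* For $j=2,\dots,n$ in turn, apply Lemma A.1(3) in the plane of the current first and $j$-th eigenvectors, leaving the other directions fixed. Lower the $j$-th eigenvalue linearly in time from $1$ to $1-\varepsilon$. The first eigenvalue follows $d\alpha/d\beta=\psi$. For fixed $n$ and small $\varepsilon$, it decreases and stays close to $\alpha_0$. The stage ends with deterministic eigenvalues $(\alpha_1,1-\varepsilon,\dots,1-\varepsilon)$, where

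$$
\alpha_1=\alpha_0-(n-1)\psi_0\varepsilon+O(\varepsilon^2).
$$

*Splitting.* We seek $\varpi,b\in(0,1)$ with

$$
\alpha_1^\nu=\varpi\alpha_0^\nu+(1-\varpi)b^\nu,\qquad(1-\varepsilon)^\nu=\varpi+(1-\varpi)b^\nu.\tag{15}
$$

Set $g_n=\big((n-1)\psi_0\alpha_0^{\nu-1}-1\big)/(\alpha_0^\nu-1)$, which tends to infinity with $n$. Solving (15) for $\varpi$ and $b^\nu$ gives

$$
1-\varpi=\nu g_n\varepsilon+O(\varepsilon^2),\qquad1-b^\nu=1/g_n+O(\varepsilon).
$$

For every large $n$, we can therefore choose $\varepsilon$ so that $\varpi,b\in(0,1)$ and $\alpha_0/b<c_+/c_-$. By (15), $b<1-\varepsilon$.

Let $P_*$ have the current eigenvectors and the eigenvalues $(\alpha_0,1,\dots,1)$. With a splitting martingale $\mu$ started at $\varpi$, continue by

$$
P=\big(\mu P_*^\nu+(1-\mu)b^\nu I\big)^{1/\nu}.
$$

By (15), this joins the first stage continuously. It solves (14), because its eigenvectors are fixed and the $\nu$-th powers of its eigenvalues are martingales. It ends at $P_*$ with probability $\varpi$, and then a new round begins. Otherwise it ends at $bI$ and stays there.

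Almost surely only finitely many rounds occur. So $P$ is a solution with $P(T)=bI$ and $bI\le P\le\alpha_0I$. The nonconstant process $(c_-/b)P$ and the constant process $c_-I$ are the required solutions. ■

## 6 Integrability and stability

With $\lambda$ as in (6), define

$$
\rho_0=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad q^*=1+\frac1{\lambda\rho_0},\qquad p^*=\frac{q^*}{q^*-2}.
$$

Since $1/\rho_0=\rho^{-1}+\sqrt{\rho^{-2}-1}$, the condition $\kappa\rho<1$ is equivalent to $q^*>2$. When $0\le H\le I$, the exponents are

$$
q^*=\frac{2}{1-\sqrt{c_-/c_+}},\qquad p^*=\sqrt{c_+/c_-}.\tag{16}
$$

**Theorem 6.1** *Suppose that (A1) and (A2) hold.*

1. *For $2\le q<q^*$, the flow (10) satisfies $E_t\sup_{t\le s\le T}|X^t(s)|^q\le C$.*
2. *Let $\tilde\gamma$ also satisfy (A2), with the same $c$ and $\rho$. For $p>p^*$, the regular solutions $P$ and $\tilde P$ of (1) satisfy*

$$
\|P(t)-\tilde P(t)\|\le C\,E\big[\|\gamma-\tilde\gamma\|^p\,\big|\,\mathcal F_t\big]^{1/p}.\tag{17}
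$$

*The constants depend only on the exponent, on $n,T,c,\rho,\kappa$, and on the bounds for $A$ and $B$.*

We use Burkholder's (1984) inequality in the form proved by Wang (1995). Let $f$ and $g$ be continuous Hilbert-space-valued martingales starting at zero, with $[g]-[f]$ nondecreasing. Then

$$
\|f(T)\|_{L^q}\le(q-1)\|g(T)\|_{L^q},\qquad q\ge2.
$$

**Proof:** Put $c_0=c\sqrt{1-\rho^2}$. The condition $P\in D(c,\rho)$ means that $|Pv|^2+c_0^2|v|^2\le2c\,v'Pv$ for all $v$. Since $\rho_0^2=(c-c_0)/(c+c_0)$, it implies

$$
|c_0v-Pv|\le\rho_0|c_0v+Pv|.
$$

Let $X=X^t$, $Y=PX$, $f=c_0X+Y$ and $g=c_0X-Y$. Then $|g|\le\rho_0|f|$. Also $c_0\xi+\zeta=(2\Pi-I)(c_0\xi-\zeta)$, so $\lambda^2[g]-[f]$ is nondecreasing by (6).

Take $F\in\mathcal G_t$ and a stopping time $\tau\ge t$ up to which $X$ is bounded. Apply Burkholder's inequality to the increments of $1_Ff$ and $\lambda1_Fg$ on $[t,\tau]$. Since $f(t)$ and $g(t)$ are bounded,

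$$
\|1_Ff(\tau)\|_{L^q(\mathbb Q)}\le C\,\mathbb Q(F)^{1/q}+(q-1)\lambda\rho_0\|1_Ff(\tau)\|_{L^q(\mathbb Q)}.
$$

For $q<q^*$, the last term can be absorbed. As $X=(f+g)/(2c_0)$, Fatou's lemma and Doob's inequality prove part 1.

For part 2, let $\tilde X$ be the flow of $\tilde P$ from time $t$. Let $Z$ be the flow of $P'$ from time $t$, formed with $\Pi'$ in place of $\Pi$. Proposition 3.2 applies to both flows. The range of $\Pi'$ is orthogonal to the kernel of $\Pi$, and the kernel of $\Pi'$ is orthogonal to the range of $\Pi$. Hence $Z'(\tilde P\tilde X)$ and $(P'Z)'\tilde X$ are martingales. Subtracting them gives

$$
P(t)-\tilde P(t)=E_t\big[Z(T)'(\Gamma-\tilde\Gamma)\tilde X(T)\big].\tag{18}
$$

Choose $p_1\in(p^*,p)$ and define $q$ by $2/q+1/p_1=1$. Then $2<q<q^*$. By Hölder's inequality and part 1, the norm of (18) is at most

$$
C\,E^{\mathbb Q}\big[\|\Gamma-\tilde\Gamma\|^{p_1}\,\big|\,\mathcal F_t\big]^{1/p_1}.
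$$

Here the independence of $W^\circ$ lets us replace $\mathcal G_t$ by $\mathcal F_t$. The Girsanov density over $[t,T]$ has bounded conditional moments of every order, and $\Phi^{\pm1}$ are bounded. Bayes' rule and Hölder's inequality now give (17). ■

**Theorem 6.2** *Let $n=1$, $N=2$, $A=0$, $B=0$ and $H=\operatorname{diag}(1,0)$. Fix $c>0$ and $0<\rho<1$. For every $q>q^*$, there is a terminal value $\gamma\in\{c_-,c_+\}$ with $E[X^0(T)^q;\gamma=c_+]=\infty$. For $1\le p<p^*$, there is no constant $C$ for which (17) holds for all $\gamma,\tilde\gamma\in[c_-,c_+]$.*

**Proof:** Write $X=X^0$. The equations are

$$
dP=\frac{\Lambda_1^2}{P}\,dt+\Lambda_1dW_1+\Lambda_2dW_2,\qquad dX=-\frac{\Lambda_1}{P}X\,dW_1.
$$

Let $u=\sqrt{c_-c_+}$ and $u_1=(1+\varepsilon)u<c_+$. We again use rounds on intervals accumulating at $T$, built from splitting martingales. Each round starts at $P=u$.

In the first stage, $P$ is a martingale driven by $W_2$ that ends in $\{c_-,u_1\}$. During this stage $X$ is constant. If $P$ ends at $u_1$, a second stage follows, in which $1/P$ is a martingale driven by $W_1$ that ends in $\{1/c_+,1/u\}$. During this stage $PX$ is constant. The values $c_\pm$ are absorbing, and a return to $u$ starts a new round.

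This defines a regular solution with $\gamma:=P(T)\in\{c_-,c_+\}$. A round returns to $u$ with probability

$$
\varpi=\frac{u-c_-}{u_1-c_-}\cdot\frac{u}{u_1}\cdot\frac{c_+-u_1}{c_+-u},
$$

and in that case it multiplies $X$ by $1+\varepsilon$. By (16),

$$
\log\varpi=-\varepsilon\Big(\frac{u}{u-c_-}+\frac{c_+}{c_+-u}\Big)+O(\varepsilon^2)=-q^*\varepsilon+O(\varepsilon^2).
$$

Given $q>q^*$, choose $\varepsilon$ with $\varpi(1+\varepsilon)^q>1$.

Let $F_i$ be the event of absorption at $c_+$ after exactly $i$ returns. Then $\mathbb P(F_i)=\varpi^i\,\mathbb P(F_0)>0$, and $X(T)=(1+\varepsilon)^iu_1/c_+$ on $F_i$. Summing over $i$ proves the first claim.

For the second claim, it suffices to treat $1<p<p^*$. Use the construction with $q=2p/(p-1)>q^*$, and take $\tilde\gamma=\gamma-\delta1_{F_i}$. By the contraction (9), $\tilde X(T)\to X(T)$ in $L^2$ as $\delta\downarrow0$. In (18) we have $Z=X$. So (17) would imply

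$$
E\big[X(T)^2;F_i\big]\le C\,\mathbb P(F_i)^{1/p}\qquad\text{for all }i.
$$

This forces $\varpi(1+\varepsilon)^q\le1$, a contradiction. ■

## 7 Financial interpretation of the SRE

Nonsymmetric terminal values arise when several agents hedge claims on one another. Let $n$ agents trade in the market of Section 2, so that $x$ and each $v_j$ in (3) take values in $\mathbb R^n$. Given the strategies of the others, agent $i$ minimizes $E[(\gamma x(T))_i^2]$, where $\gamma_{ii}=1$. That is, she hedges the liability $-\sum_{l\ne i}\gamma_{il}x_l(T)$. For $n=1$ this is Lim's hedging problem with zero liability.

**Theorem 7.1** *Let $\gamma$ be bounded, with $\gamma_{ii}=1$ and $\gamma+\gamma'\ge\delta I$ for some $\delta>0$. Let $(P,\Lambda)$ be the regular solution of (1) with the coefficients (4).*

1. *For each initial wealth vector, the game has a unique Nash equilibrium in admissible open-loop strategies. It is given by*
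$$v_j=-(\theta_jI+P^{-1}\Lambda_j)x,\qquad j\le m.$$
2. *Let $n=1$ and $x(0)=1$. Let $\ell$ be the essential supremum minus the essential infimum of $\int_0^T(|\theta|^2-2r)\,dt$. Then $\sup_t|x(t)|$ and the density of the variance-optimal martingale measure lie in $L^q(\mathbb P)$ whenever*
$$q<\frac2{1-e^{-\ell/2}},$$
*where the bound is $\infty$ if $\ell=0$. For every $\ell>0$ and every $q$ above this bound, there is a market with $r=0$ and $m=d=1$ in which neither lies in $L^q(\mathbb P)$.*

**Proof:** Here $\Pi=\operatorname{diag}(H,I-H)$ and $\Phi$ is a multiple of $I$. So the flow $X=X^0$ satisfies

$$
dX=-\sum_{j\le m}P^{-1}\Lambda_jX\,(dW_j+2\theta_j\,dt).
$$

Let $e(0)=1$ and $de=e\{(r-|\theta|^2)dt-\sum_{j\le m}\theta_jdW_j\}$. By Itô's formula, the stated feedback generates the wealth $x=eXx(0)$.

The variables $\sup_te(t)$, $d\mathbb Q/d\mathbb P$ and $d\mathbb P/d\mathbb Q$ have moments of every order. Theorem 6.1, with the Burkholder–Davis–Gundy and Hölder inequalities, shows that $\sup_t|x(t)|$ and $(\int_0^T|v|^2dt)^{1/2}$ lie in $L^q(\mathbb P)$ for $q<q^*$. Since $q^*>2$, the strategies are admissible.

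The process $y=Px$ satisfies

$$
dy=-ry\,dt-\sum_{j\le m}\theta_jy\,dW_j+\sum_{j>m}\Lambda_jx\,dW_j.\tag{19}
$$

Let $z$ be an admissible scalar wealth process with $z(0)=0$. By (3) and (19), $y_iz$ is a local martingale, and its supremum is integrable. Hence $E[(\gamma x(T))_i\,z(T)]=0$. This is the necessary and sufficient condition for the optimality of agent $i$.

If $\bar x$ is the difference of two equilibrium wealth processes, these conditions give $E[\bar x(T)'\gamma\bar x(T)]=0$. So $\bar x(T)=0$, and the strategies agree by uniqueness for linear BSDEs. This proves part 1.

For part 2, we have $\Gamma=\exp\int_0^T(2r-|\theta|^2)\,dt$. We may take $c_+/c_-=e^\ell$ in (16), or a ratio arbitrarily close to $1$ if $\ell=0$. By Lim's Theorem 4.1, the variance-optimal density is the terminal value of the stochastic exponential of

$$
-\sum_{j\le m}\int\theta_j\,dW_j+\sum_{j>m}\int\frac{\Lambda_j}{P}\,dW_j.
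$$

By (19), it equals $e^{\int_0^Tr\,dt}x(T)/P(0)$. This gives the stated integrability.

For the last claim, run the construction of Theorem 6.2 on $[0,T/2]$, with $c_-=e^{-\ell}$, $c_+=1$ and $\theta=0$. On $(T/2,T]$, set $\theta=\sqrt{2\ell/T}$ if $P(T/2)=c_-$, and $\theta=0$ otherwise. Continue the solution by $P(t)=\exp(-\int_t^T\theta^2ds)$ and $\Lambda=0$. This is the regular solution for the resulting market. On $\{P(T/2)=1\}$ we have $x(T)=X(T/2)$, so $E[x(T)^q]=\infty$. ■

## 8 Conclusion

Lim's theorem extends to nonsymmetric matrices and to indefinite $H$ under the single condition $\kappa\rho<1$. For unique solvability within the ball $D(c,\rho)$, the constant $1$ is optimal in every dimension $n\ge2$. For $0\le H\le I$, the same linear system gives the critical exponents for integrability and stability.

We have not settled the case $\kappa\rho=1$ with $\kappa>1$, the endpoints $q=q^*$ and $p=p^*$, or the optimality of these exponents when $\kappa>1$. Theorem 5.1 does not exclude solutions that leave the ball, and the coefficients are bounded throughout.

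## Appendix

**Lemma A.1** *Let $n=2$, and let $a$, $\nu$, $J$ and $\psi$ be as in Section 5. In parts 1 and 2, let $P$ be a symmetric positive definite solution of the equation in (14), with eigenvalues $\alpha\ge\beta$. In an orthonormal eigenbasis of $P$, write*

$$
\Lambda=\begin{pmatrix}\alpha z_1&w\\w&\beta z_2\end{pmatrix}.
$$

1. *$J(P)^\nu$ is a local submartingale.*
2. *While $\alpha>\beta$, the drift of $\alpha^\nu$ is $\nu\alpha^{\nu-1}w^2\big(\frac1{\alpha-\beta}-\frac a\beta\big)$.*
3. *Conversely, let $\alpha(t)>\beta(t)>0$ be deterministic $C^1$ functions with $\dot\beta\le0$ and $\dot\alpha=\psi(\alpha,\beta)\dot\beta$. Then the equation has a symmetric solution with these eigenvalues, starting from any prescribed orthonormal eigenbasis.*

**Proof:** The diagonal entries of $\Lambda P^{-1}\Lambda$ are $\alpha z_1^2+w^2/\beta$ and $\beta z_2^2+w^2/\alpha$.

For part 1, define $u$ and $v$ by $u=(z_1+z_2)/2$ and $u+v=(\alpha z_1+\beta z_2)/(\alpha+\beta)$. Itô's formula gives

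$$
d\log\operatorname{tr}P=-\Big\{a\,\frac{\alpha z_1^2+\beta z_2^2}{\alpha+\beta}+\frac{aw^2}{\alpha\beta}+\frac{(u+v)^2}2\Big\}dt+(u+v)\,dW,
$$

$$
d\log\det P=-\frac\nu2\Big\{z_1^2+z_2^2+\frac{2w^2}{\alpha\beta}\Big\}dt+2u\,dW.
$$

Since $\frac{\alpha z_1^2+\beta z_2^2}{\alpha+\beta}-\frac{z_1^2+z_2^2}2=2uv$, it follows that

$$
d\log J(P)=-\frac\nu2\big\{(u+v)^2+4auv\big\}dt+(u+\nu v)\,dW.
$$

The drift of $J(P)^\nu$ is therefore $\frac12\nu^2(\nu^2-1)v^2J(P)^\nu\ge0$.

For part 2, second-order perturbation of a simple eigenvalue gives

$$
d\alpha=\Big\{-a\alpha z_1^2-\frac{aw^2}\beta+\frac{w^2}{\alpha-\beta}\Big\}dt+\alpha z_1\,dW.
$$

The terms in $z_1^2$ cancel in $d\alpha^\nu$, because $\nu-1=2a$.

For part 3, put $g=\alpha-\beta$ and define $\omega\ge0$ by $\dot\beta=-\omega^2(g+ag^2/\alpha)$. The hypothesis then reads $\dot\alpha=\omega^2(g-ag^2/\beta)$. Let $O$ be the initial frame rotated through the angle $\int\omega\,dW$, and set $P=O\operatorname{diag}(\alpha,\beta)O'$. Then

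$$
dP=O\begin{pmatrix}\dot\alpha-\omega^2g&0\\0&\dot\beta+\omega^2g\end{pmatrix}O'\,dt+\omega g\,O\begin{pmatrix}0&1\\1&0\end{pmatrix}O'\,dW.
$$

The drift equals $-a\omega^2g^2\,O\operatorname{diag}(1/\beta,1/\alpha)O'$, which is $-a\Lambda P^{-1}\Lambda$. ■
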